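# Gauss Quadrature Via Variance Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Ryu and Boyd showed that, for even $n$, Gauss quadrature is the unique minimizer of the $n$th moment among nonnegative measures that share the lower moments of a given measure. We give a short proof, valid on any closed interval when the given measure has finite moments through degree $n-1$ and at least $n/2$ points in its support. In a suitable basis the constraints fix the means of $n/2$ probability measures, and the objective becomes the sum of their variances. The theorem then reduces to the fact that only a point mass has variance zero. The proof uses no duality, compactness, or theory of orthogonal polynomials, and it assumes no property of Gauss quadrature, not even its existence.

**Keywords** Gauss quadrature · Linear programming · Moment problem

**Mathematics Subject Classification** 65D32 · 90C34 · 44A60

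## 1 Gauss Quadrature

We begin with the setting. Fix a closed interval $\Omega\subseteq\mathbf R$, bounded or not, a nonnegative Borel measure $q$ on $\Omega$, and an even number $n=2N\ge 2$. We abbreviate $\int_\Omega f\,d\mu$ to $\mu(f)$.

A *quadrature* is a finite sum of point masses $\nu=\sum_j w_j\delta_{x_j}$, with distinct *nodes* $x_j\in\Omega$ and real *weights* $w_j$. It has *order* $n$ if $\nu(f)=q(f)$ for every polynomial $f$ of degree less than $n$. A *Gauss quadrature* is one that reaches order $n$ with $N$ nodes.

Textbooks obtain the nodes as the zeros of an orthogonal polynomial [1]. They are also the eigenvalues of a symmetric matrix, a fact that underlies the Golub–Welsch algorithm [4]. Degani and Schiff [2] develop Gauss quadrature from this eigenvalue problem alone, and we will borrow their basis.

## 2 Linear Programming Via Variances

Ryu and Boyd [10] study the linear program (LP)

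$$
\begin{array}{ll}
\text{minimize} & \mu(x^n)\\
\text{subject to} & \mu(x^i)=q(x^i),\quad i=0,\dots,n-1,\\
& \mu\ge 0,
\end{array}
\tag{1}
$$

whose variable $\mu$ is a finite Borel measure on $\Omega$. The integrals in the constraints must converge absolutely, while the objective may be $+\infty$.

**Theorem 1** *Suppose that $q$ has finite moments through degree $n-1$ and that its support contains at least $N=n/2$ points. Then the LP (1) has exactly one solution, and it has the form*

$$
\mu^\star=\sum_{j=1}^N w_j\delta_{x_j},
$$

*with distinct $x_j\in\Omega$ and $w_j>0$. This solution is the Gauss quadrature: it has order $n$, and no other quadrature with at most $N$ nodes does.*

This contains the main theorem of [10], where the support of $q$ is all of $\Omega$. (If $\Omega$ is a single point, then $q$ is the only feasible measure and there is nothing to prove.)

The idea is visible when $n=2$. The constraints then fix the mass and the mean of $\mu$, so the LP minimizes a variance, and its solution is a point mass at the mean. We show that the general problem consists of $N$ copies of this one. There are polynomials $u_1,\dots,u_N$ such that, for every feasible $\mu$, the measure $u_j^2\mu$ is a probability measure whose mean $x_j$ does not depend on $\mu$. Up to a positive factor and an additive constant, the objective is

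$$
\sum_{j=1}^N \operatorname{Var}(u_j^2\mu).
$$

Exactly one feasible measure makes every term zero. The proof is in Appendix 3.1.

We now compare this with earlier proofs. Ryu and Boyd pass to finitely additive set functions, establish strong duality and dual attainment, and show that the optimizer is a measure. They then identify it by quoting the uniqueness of Gauss quadrature. Riener and Schweighofer [9, §7] work instead with finite-dimensional conic duality and nodes at infinity. They also point out that the result essentially follows from Dette and Studden [3, Theorem 2.2.3]. Extremal properties of this kind belong to the Chebyshev–Markov theory of moments [5].

The shortest other proof we know, which we regard as folklore, starts from the monic orthogonal polynomial $\pi$ of degree $N$. Since $x^n-\pi^2$ has degree less than $n$, the LP amounts to minimizing $\mu(\pi^2)$. This is quick once the classical theory is granted, but a complete proof has four further parts:

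- a count of sign changes, showing that $\pi$ has $N$ distinct zeros in $\Omega$;
- a division argument, showing that the interpolatory quadrature at these zeros has order $n$;
- a proof that its weights are positive;
- an interpolation argument for the uniqueness of the optimizer.

In our proof the nodes lie in $\Omega$ because they are means, and the weights are positive because they are squares. A single identity, (5) below, gives both feasibility and optimality. Uniqueness follows by adding the $N$ point masses $u_j^2\mu$.

The basis $u_j$ and the evaluation formula (4) are due to Degani and Schiff [2, Theorem 1 and the $\delta$ Lemma], who do not consider the LP. We reprove the little that we need. Sums of variances also appear in physics as the spread of Wannier functions [8], where the measure is fixed and the basis varies. Our contribution is to fix the basis, vary the measure, and recognize the resulting problem as (1).

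## 3 General Test Functions

Ryu and Boyd also treat a version of the LP in several variables. Let $\Omega\subset\mathbf R^d$ be compact, and let $q$ be a nonzero finite nonnegative Borel measure on $\Omega$. Let $p^{(0)}=1,p^{(1)},\dots,p^{(n-1)}$ and $r$ be continuous on $\Omega$, where now $n\ge1$ is arbitrary. The problem is

$$
\begin{array}{ll}
\text{minimize} & \mu(r)\\
\text{subject to} & \mu(p^{(i)})=q(p^{(i)}),\quad i=0,\dots,n-1,\\
& \mu\ge 0.
\end{array}
\tag{2}
$$

**Theorem 2** *Under these assumptions, some solution of the LP (2) is supported on at most $n$ points.*

This is their second theorem. It is independent of Theorem 1 and is classical in moment theory; see [6, §1.2]. For completeness, Appendix 3.2 derives it from the usual reduction to a basic feasible solution [7, §2.4] and a passage to the limit. We claim no novelty for that argument.

## 4 Example

Let $q$ be Lebesgue measure on $[-1,1]$ and let $n=4$. The polynomials and means of §2 are

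$$
u_\pm=\frac{1\pm\sqrt3\,x}{2},\qquad x_\pm=\pm\frac1{\sqrt3}.
$$

Every feasible $\mu$ satisfies

$$
\mu(x^4)=\frac29+\frac23\Big(\operatorname{Var}(u_-^2\mu)+\operatorname{Var}(u_+^2\mu)\Big).
$$

Both variances vanish exactly when $u_\pm^2\mu=\delta_{x_\pm}$. Adding these two equations gives $\frac12(1+3x^2)\,\mu=\delta_{x_-}+\delta_{x_+}$. Hence $\mu=\delta_{x_-}+\delta_{x_+}$, the two-point Gauss–Legendre quadrature.

## 5 Conclusion

After one diagonalization, the LP characterization of Gauss quadrature is a statement about means and variances. The connection with the folklore proof can be seen afterward: by (4), each $(x-x_j)u_j$ is a multiple of $\pi=\prod_i(x-x_i)$, so each variance is a multiple of $\mu(\pi^2)$. The proof never needs this fact. Keeping the $N$ variances separate is what allows us to read off the optimal measure, weights included.

## Appendix 1: Notation

We write $\delta_y$ for the unit point mass at $y$, and $f\mu$ for the measure with density $f$ with respect to $\mu$. The symbol $[i=j]$ is $1$ if $i=j$ and $0$ otherwise. The variance of a probability measure $P$ with mean $m$ is $\operatorname{Var}(P)=P((x-m)^2)\in[0,\infty]$.

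## Appendix 2: Standard Facts

The proof of Theorem 1 uses two facts.

1. *Spectral theorem.* A symmetric bilinear form on a finite-dimensional real inner product space is diagonal in some orthonormal basis.
2. *Mean and variance.* If a probability measure on an interval has a finite mean $m$, then $m$ lies in the interval, and the variance is zero if and only if the measure is $\delta_m$.

## Appendix 3: Proof of Main Results

### Appendix 3.1: Proof of Theorem 1

*Proof* Let $V$ be the space of real polynomials of degree less than $N$.

*The constraints fix $N$ means.* A nonzero $f\in V$ cannot vanish on the whole support of $q$, so $q(fg)$ is an inner product on $V$. Diagonalizing the form $q(xfg)$ gives a basis $u_1,\dots,u_N$ of $V$ and real numbers $x_1,\dots,x_N$ such that $\mu=q$ satisfies

$$
\mu(u_iu_j)=[i=j],\qquad \mu\big((x-x_j)u_iu_j\big)=0\qquad\text{for all } i,j.
\tag{3}
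$$

The integrands in (3) span the polynomials of degree less than $n$, so (3) is equivalent to the equality constraints in (1). In particular, for every feasible $\mu$, the measure $u_j^2\mu$ is a probability measure on $\Omega$ with mean $x_j$. Taking $\mu=q$ shows that $x_j\in\Omega$.

*The objective is the sum of the variances.* Some $u_j$ has degree $N-1$, so $s=\sum_j(x-x_j)^2u_j^2$ equals $cx^n$ plus terms of lower degree, with $c>0$. The constraints fix the integrals of the lower terms. Minimizing $\mu(x^n)$ is therefore the same as minimizing

$$
\mu(s)=\sum_{j=1}^N\operatorname{Var}(u_j^2\mu)\ge0.
$$

*The value zero is attained.* Write $u_i-u_i(x_j)=(x-x_j)g$ with $g\in V$, multiply by $u_j$, and integrate against $q$. Since $g$ is a linear combination of the basis, the right side gives zero by (3). Thus

$$
u_i(x_j)\,q(u_j)=[i=j].
\tag{4}
$$

Hence $u_i(x_j)$ is nonzero exactly when $i=j$, and in particular the $x_j$ are distinct. Put $w_j=u_j(x_j)^{-2}>0$ and $\mu^\star=\sum_jw_j\delta_{x_j}$. Then

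$$
u_iu_j\,\mu^\star=[i=j]\,\delta_{x_j}.
\tag{5}
$$

So $\mu^\star$ satisfies (3) and all its variances vanish. It is feasible and optimal.

*It is attained only once.* If $\mu$ is optimal, all its variances vanish, so $u_j^2\mu=\delta_{x_j}=u_j^2\mu^\star$ for every $j$. Sum over $j$ and divide by $\sum_ju_j^2$, which has no zeros because $1\in V$. This gives $\mu=\mu^\star$.

*The solution is the Gauss quadrature.* Being feasible, $\mu^\star$ is a quadrature of order $n$ with $N$ nodes. Let $\nu$ be any quadrature of order $n$ with at most $N$ nodes, and let $\rho$ be the product of $x-y$ over its nodes $y$. Since $\rho u_j$ has degree less than $n$,

$$
0=\nu(\rho u_j)=\mu^\star(\rho u_j)=\rho(x_j)/u_j(x_j).
$$

So the nodes of $\nu$ are $x_1,\dots,x_N$, and $\nu(u_j^2)=1$ forces the weight at $x_j$ to be $w_j$. □

### Appendix 3.2: Proof of Theorem 2

*Proof* The measure $q$ is feasible and every feasible measure has mass $q(\Omega)$, so the infimum $v$ in (2) is finite. Given $\varepsilon>0$, take a feasible $\mu$ with $\mu(r)\le v+\varepsilon$. Partition $\Omega$ into finitely many Borel sets on each of which $r$ and all the $p^{(i)}$ vary by at most $\varepsilon/q(\Omega)$. Move the mass of each set to one of its points. This gives a finite sum $\nu=\sum_k a_k\delta_{y_k}$ with $a_k>0$ and

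$$
\nu(\Omega)=q(\Omega),\qquad |\nu(p^{(i)})-q(p^{(i)})|\le\varepsilon\ \text{ for all } i,\qquad \nu(r)\le v+2\varepsilon.
\tag{6}
$$

If $\nu$ has more than $n$ atoms, choose a vector $b\ne0$ with $\sum_kb_kp^{(i)}(y_k)=0$ for all $i$, and choose its sign so that $\sum_kb_kr(y_k)\ge0$. Since $p^{(0)}=1$, the entries of $b$ sum to zero, so one of them is positive. Replace $a$ by $a-tb$, where $t=\min\{a_k/b_k: b_k>0\}$. This keeps the weights nonnegative, removes an atom, and preserves (6). Repeat until at most $n$ atoms remain.

After padding with zero weights, the nodes and weights form a point of the compact set $\Omega^n\times[0,q(\Omega)]^n$. Let $\varepsilon\to0$ along a sequence for which these points converge. By (6) and continuity, the limit defines a feasible measure with at most $n$ atoms and objective value at most $v$. □
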